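# The Price of Unknown Bit Rates for Fixed-Weight Flow Routing in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor network can handle time-varying traffic without feedback by splitting the data of each source over the links in fixed proportions. We determine, up to polylogarithmic factors, how much network lifetime the best such plan loses in the worst case. The network has $N$ nodes at arbitrary positions in the plane, one base-station, unrestricted power control, no interference, and path loss index $n$. The average rates are known within a factor $K$, where $K=\infty$ means that nothing is known. We show that: (1) for arbitrary batteries and $n>1$, the loss factor is $\tilde\Theta(\min\{K,N^{(n-1)/(2n-1)}\})$; (2) for equal batteries and $n\ge2$, it is $\tilde\Theta(\min\{K,N^{(n-1)/(3n-2)}\})$. In free space the two exponents are $1/3$ and $1/4$. The upper bounds improve on the exponent $1/2$ of single-sink oblivious routing in general directed graphs. The lower bounds show that no polylogarithmic guarantee exists, even though link costs are symmetric and the nodes may be identical.**

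***Index Terms*—Network lifetime, flow routing, variable bit rate, oblivious routing, power control, competitive ratio.**

## I. Introduction

If the bit rates in a sensor network are known, a routing of maximum lifetime can be computed by linear programming [2]. Hou and Shi [1] showed that it is enough to know the average rates. Their algorithm fixes, for each source and each link, the fraction of the source's data that crosses the link, and uses these weights however the traffic fluctuates. We call such a set of weights a *plan*. They also proved that the lifetime loss is small when the averages are estimated with small error.

A surveillance network, however, is deployed because nobody knows where events will occur. Its rate estimates may be poor or absent, and then the guarantee of [1] says little. Li, Harms, and Holte [3] showed how to compute a best plan for unknown traffic, and it performed well in their experiments. We ask how good the best plan is guaranteed to be.

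The theory of oblivious routing suggests two very different answers. In undirected graphs with edge capacities, the loss is $O(\log N)$ [4]. In directed or node-capacitated graphs with one sink, the worst-case loss is $\sqrt N$ up to a logarithmic factor [5], [6]. We show that neither answer is correct for sensor networks with power control. Let

$$\gamma=\frac{n-1}{2n-1}\ \ \text{(arbitrary batteries, } n>1),\qquad \gamma=\frac{n-1}{3n-2}\ \ \text{(equal batteries, } n\ge2).\tag{1}$$

In the energy model of [1], with reception no more costly than the fixed part of transmission, we prove the following.

- Every network in the plane has a plan that uses no rate information and loses a factor of $O(N^\gamma\log^4N)$.
- There are networks in which the rates are known within a factor $K$ and every plan loses a factor of $\Omega(\min\{K,N^\gamma\}/\log^3N)$.

The algorithm of [1] loses at most a factor $K$. Thus, in the worst case and up to polylogarithmic factors, it is the best plan until $K$ reaches $N^\gamma$. Beyond that point one does as well by discarding the estimates.

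The exponents come from the cost of building a one-way link. A strong transmitter can jump a gap to a chain of $M$ closely spaced relays. The chain can carry the data onward, but it can send only about an $M^{1-n}$ fraction as much back across the gap. A link that is one-way by a factor $A$ therefore takes about $A^{1/(n-1)}$ nodes. With equal batteries, the transmitter itself takes about $A^{n/(n-1)}$ nodes. We show that about $A^2$ such links are sufficient, and also necessary, to force a loss of $A$.

Necessity is the harder direction. We model an arbitrary network by an undirected graph with $\tau$ exceptional vertices and bound $\tau$ geometrically. We then route with loss $\tilde O(A+\sqrt\tau)$. It is essential that the two terms add, since their product would be too large.

Section II describes the model. Section III constructs the plan, and Section IV proves the lower bounds. Section V discusses related work, and Section VI concludes.

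## II. Network and Energy Models

### A. Network Model

As in [1], we study the upper tier of a two-tier network. It consists of $N\ge2$ aggregation and forwarding nodes, called simply *nodes*, and a base-station $B$ with unlimited energy. Node $i$ has position $x_i\in\mathbb R^2$ and energy $e_i>0$. Positions are arbitrary and may coincide. Any node can transmit to any other node or to $B$. Traffic is splittable and there is no interference. The network lifetime ends when the first battery is empty.

### B. Energy Model

Sending one bit over distance $d_{ik}$ costs $c_{ik}=\alpha+\beta d_{ik}^n$, and receiving it costs $\rho$. The beam-width factor of [1] is absorbed in $\beta$. We assume $\alpha,\beta>0$, $0\le\rho\le\alpha$, and $n>1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$. A tilde hides powers of $\log N$.

Choose units so that $\alpha=\beta=1$, and put $\ell_{ik}=\max\{1,d_{ik}\}$. If each reception is charged to the transmission that follows it, a bit sent on $(i,k)$ costs node $i$ between $\ell_{ik}^n$ and $3\ell_{ik}^n$. In the proofs we therefore let the sender pay $\ell_{ik}^n$ and the receiver nothing. This changes every ratio by a factor of at most 3.

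### C. Performance Measure

A *demand* is a vector $g\ge0$ of data volumes, and a *flow* is a nonnegative combination of paths. The *load* of a flow is the largest fraction of a battery that it consumes. Let $\mathrm{OPT}(g)$ be the least load of a flow that delivers $g$ to $B$.

A plan $w$ gives each source $s$ a probability distribution on paths from $s$ to $B$. The probability of using link $(i,k)$ is the weight $w^s_{ik}$ of [1]. We also allow walks, since removing cycles only saves energy. The *ratio* of a plan is

$$R(w)=\sup_{g\ne0}\frac{\mathrm{load}(w,g)}{\mathrm{OPT}(g)}.\tag{2}$$

If an estimate $\hat g\ge0$ and a factor $K$ are given, the supremum is restricted to $\hat g\le g\le K\hat g$. An error of $\varepsilon$ in [1] corresponds to $K=(1+\varepsilon)/(1-\varepsilon)$. Let $R(N,K)$ be the worst case, over networks with at most $N$ nodes and over estimates, of the best ratio. The value $K=\infty$ stands for the unrestricted ratio (2).

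For constant rates $g$, the plan lives for time $1/\mathrm{load}(w,g)$ and the optimum for time $1/\mathrm{OPT}(g)$. So (2) is exactly the worst-case lifetime ratio.

For time-varying rates, let $v(t)$ be the vector of volumes generated by time $t$. The plan then has load $\mathrm{load}(w,v(t))$, while every policy, even one that knows the future, has load at least $\mathrm{OPT}(v(t))$. This has two consequences.

- With batteries $R(w)$ times larger, the plan lives at least as long as any policy, for all rate functions.
- Suppose that $\bar g\le v(t)/t\le\sigma\bar g$ for some unknown $\bar g$, from the time the plan fails onward. Then its lifetime is within a factor $\sigma R(w)$ of the optimum. The analysis in [1] treats time averages as equal to their means, which is the case $\sigma=1$.

TABLE I. NOTATION FOR SECTION III.

| Symbol | Definition |
|---|---|
| $V,\ Z,\ S$ | Nodes, sinks, and sources of a unit instance |
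| $\lambda_i,\ \lambda(h)$ | Largest volume deliverable by node $i$, or by the nodes in cell $h$ |
| $\kappa(h),\ \kappa_e$ | Capacity of cell $h$, or of edge $e$ |
| $\mathcal H,\ \mathcal G$ | Cell graph and auxiliary network |
| $M,\ A$ | Parameters, with $A=2M^{n-1}$ |
| $\tau$ | Number of terminals |
| $\pi(h)$ | Least price of a path from $h$ to a sink |

## III. Flow Routing without Rate Information

We use one external theorem.

*Räcke's Theorem* [4]: Every connected undirected graph with $\nu$ vertices and arbitrary positive edge capacities has a fixed distribution on paths for each pair of vertices, with the following property. If a set of demands can be routed within the capacities, then the fixed paths route it within $O(\log\nu)$ times the capacities.

### A. Preliminary

We first remove all dependence on the spread of the energies.

Let $\lambda_i$ be the largest volume that node $i$ alone can deliver with load 1. A corresponding distribution on paths is the *solo route* of $i$. Sending volumes $g_i$ on solo routes gives load at most $\sum_i g_i/\lambda_i$. Also, in any flow of load at most 1, the paths through $i$ have total volume at most $\lambda_i$, because their tails form a flow from $i$.

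A *unit instance* is obtained from the network by multiplying all energies by a common factor and choosing a set $V$ of nodes, a disjoint set $Z\ni B$ of *sinks*, and a set $S\subseteq V$ of sources. Only nodes of $V$ relay, and data may be delivered to any sink. We require that each source alone can deliver volume $1/4$ with load at most 1.

A demand is *admissible* if it is supported on $S$, has entries at most 1, and can be delivered with load at most 1. Its total volume is at most $N$.

*Lemma 1:* Suppose every unit instance has a plan whose load is at most $Y\ge1$ on all admissible demands. Then the network has a plan with $R(w)=O(Y\log N)$.

*Proof:* For each integer $j$, define

$$S_j=\{s:2^{j-1}<\lambda_s\le2^j\},\quad V_j=\{i:2^j/(4N)\le\lambda_i\le N^22^j\},\quad Z_j=\{B\}\cup\{i:\lambda_i>N^22^j\}.$$

Measure volumes and energies in units of $2^j$. In a flow of load at most 1, the paths that meet a node outside $V_j\cup Z_j$ have total volume at most $N/(4N)=1/4$. Delete these paths, and stop the others at their first point in $Z_j$.

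Applied to a solo route, this shows that each $s\in S_j$ can deliver $1/4$ using only $V_j$. Hence $(V_j,Z_j,S_j)$ is a unit instance. Now apply it to a flow for a demand $g$ with $\mathrm{OPT}(g)\le1$, restricted to $S_j$. The deleted volume can be resent within the unit instance at additional load at most 1. Thus half of the restriction of $g$ to $S_j$ is admissible.

Let the sources of $S_j$ use the plan of this instance. Each node belongs to $O(\log N)$ sets $V_j$, so the total load is $O(Y\log N)$.

Data that arrive at a sink $z\ne B$ continue on the solo route of $z$. In the original units, $S_j$ generates at most $N2^j$, and it delivers to $z$ only if $2^j<\lambda_z/N^2$. So $z$ receives at most $2\lambda_z/N$ in total. These continuations add load at most 2. ■

### B. The Cell Graph

Fix a unit instance. A *level* is a power of two $r\ge1$ such that either $r=1$ or some distance between points of $V\cup Z$ lies in $[r/2,16r]$. There are $O(N^2)$ levels. If $r<r^+$ are consecutive levels, then for all points $i,k$ of $V\cup Z$,

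$$d_{ik}\le8r^+\ \Longrightarrow\ d_{ik}\le16r.\tag{3}$$

This is trivial if $r^+=2r$. Otherwise none of $2r,4r,\dots,r^+/2$ is a level, so no distance lies in $[r,8r^+]$.

A *cell* of level $r$ is a half-open square of the dyadic grid of side $r$ that contains a node of $V$. There are $O(N^3)$ cells. The *members* of a cell $h$ are the nodes of $V$ within distance $2r$ of its center. They include every node of $V$ within distance $r$ of $h$. Define

$$\kappa_i(r)=\min\{N,\ \max\{N^{-3},\ e_i/r^n\}\},\qquad \kappa(h)=\sum_{i\text{ member of }h}\kappa_i(r).$$

The undirected *cell graph* $\mathcal H$ joins cells of the same level that touch, including at a corner. It also joins each cell to the cell of the next level that contains it. An edge $e=\{h,h'\}$ has capacity $\kappa_e=\min\{\kappa(h),\kappa(h')\}$. By (3), a cell contains $O(1)$ cells of the preceding level, so all degrees are $O(1)$.

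The *auxiliary network* $\mathcal G$ consists of:

- the graph $\mathcal H$;
- the links of the unit instance, with their energy constraints;
- a free directed *exit arc* from each cell of level $r$ to each point of $V\cup Z$ within distance $20r$ of its center.

No arc leads from a node to a cell. A cell with an exit arc to a sink is an *exit cell*. The load of a flow in $\mathcal G$ is the largest relative use of a battery or an edge capacity.

In $\mathcal G$, we place the demand of each source at its cell of level 1. An admissible demand can still be delivered with load at most 1, by first taking the exit arcs back to the sources.

*Lemma 2:* If a plan in $\mathcal G$ has load at most $Y\ge1$ on all admissible demands, then the unit instance has a plan with load $O(Y\log N)$ on all admissible demands.

*Proof:* Source $s$ draws a walk in $\mathcal G$ from its cell of level 1. It replaces each visit to a cell $h$ of level $r$ by a random member $i$, chosen with probability $\kappa_i(r)/\kappa(h)$. Call the choice *bad* if $e_i/r^n<N^{-3}$. If any choice is bad, $s$ discards the walk and uses its solo route in the unit instance. This rule does not depend on the demand, so it defines a plan.

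The hop from $s$ to the first member has length at most 3. Every bit costs its source at least 1, so $g_s\le e_s$, and these hops have load $O(1)$. The demand placed at a cell $h$ of level 1 is at most $\sum_{s\in h}\min\{1,e_s\}\le\kappa(h)$.

Since degrees are bounded, the volume leaving any cell $h$ is $O(Y)\kappa(h)$. A node is a member of $O(1)$ cells per level. So node $i$ sends volume $O(Y)\kappa_i(r)$ on behalf of cells of level $r$. Each of these hops has length $O(r)$; for a step up to the next level, this follows from (3). The energy that $i$ spends on choices that are not bad is therefore

$$O(Y)\sum_{r:\ r^n\le N^3e_i}\min\{Nr^n,e_i\}=O(Ye_i\log N).$$

Bad choices involve total volume $O(Y)\cdot N^{-3}\cdot N\cdot O(N^2)=O(Y)$. A solo route has load at most 4 per unit of volume, so the discarded walks add load $O(Y)$. The links of $\mathcal G$ add load at most $Y$. ■

We next ask how well $\mathcal H$ can imitate an optimal flow. Fix $M\ge800$ and put $A=2M^{n-1}$. For a cell $h$ of level $r$, let $\lambda(h)$ be the largest volume that the nodes in $h$ can jointly deliver in the unit instance with load 1. Define

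$$\Phi(h)=\sum_{i\in V}\frac{e_i}{\max\{r,\mathrm{dist}(x_i,h)\}^n},\qquad \mu(h)=\min\{N,\ \lambda(h),\ 2^n\Phi(h)\}.$$

Call $h$ *weak* if $\mu(h)>A\kappa(h)$. A *terminal* is a cell that is neither weak nor an exit cell, and is adjacent to a weak cell. Let $\tau$ be the number of terminals.

*Lemma 3:* Every admissible demand can be routed in $\mathcal H$ to exit cells and terminals so that each edge $e$ carries at most $A\kappa_e$ and each terminal $t$ receives at most $\lambda(t)$.

*Proof:* Take a flow of load at most 1 for the demand, consisting of simple paths. We map each path to a walk in $\mathcal H$, called its *trace*.

For a hop $(i,k)$, let $r$ be the least power of two with $r\ge\ell_{ik}$. This is a level. The trace climbs through the cells containing $i$, from level 1 to level $r$. If $k$ is a sink, the trace ends there, in an exit cell. Otherwise it moves to the cell of level $r$ containing $k$, which is equal or adjacent to the current one. It then descends to the cell of level 1 containing $k$.

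Consider the paths whose traces visit a given cell $h$ of level $r'$. Each contains a node in $h$, so their total volume is at most $\lambda(h)$. Each also has a hop $(i,k)$ with an endpoint in $h$ and $\ell_{ik}>r'/2$. For this hop,

$$\ell_{ik}\ge\tfrac12\max\{r',\mathrm{dist}(x_i,h)\}.$$

Summing the energy constraints of the senders bounds the total volume by $2^n\Phi(h)$. It is also at most $N$, and hence at most $\mu(h)$.

A cell $h$ of level 1 is not weak, because $\mu(h)\le\min\{N,\sum_{i\in h}e_i\}\le\kappa(h)$. Stop each trace at its first exit cell or terminal, and erase its loops. The result contains no weak cell, since the cell before the first weak one would be an exit cell or a terminal. So an edge $e=\{h,h'\}$ that is used carries at most $\min\{\mu(h),\mu(h')\}\le A\kappa_e$. A terminal $t$ receives at most $\mu(t)\le\lambda(t)$. ■

The next lemma is where the path loss index determines the exponent.

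*Lemma 4:* We have $\tau=O(N\log M/M)$. If all batteries are equal and $n\ge2$, then $\tau=O(N\log^2N/M^n)$.

*Proof:* Call a cell of level $r$ *remote* if no sink lies within $2r$ of its center. Every neighbor of a cell that is not remote is an exit cell; for a neighbor at the preceding level, use (3). Since degrees are bounded, it suffices to count remote weak cells. Let $h$ be such a cell, of level $r$, and put $\delta=r/M$.

**Step 1: The members of $h$ cannot be covered by fewer than $M/8$ discs of radius $\delta$.**

Take a flow $f$ of volume $\mu(h)\le N$ and load at most 1, consisting of simple paths that start at nodes in $h$. On a path $p=(i_0,i_1,\dots)$, let $i_b$ be the first point at distance more than $r$ from $i_0$. It exists because $h$ is remote. The nodes $i_0,\dots,i_{b-1}$ are members of $h$. Write $\ell_j=\ell_{i_ji_{j+1}}$ and

$$\xi(p)=\sum_{j<b}\min\{1,\ell_j/r\}^n.$$

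The hops sent by a member $i$ contribute at most $\min\{N,e_i/r^n\}\le\kappa_i(r)$ to $\sum_pf_p\,\xi(p)$. Hence

$$\sum_pf_p\,\xi(p)\le\kappa(h)<\mu(h)/A,$$

and some path has $\xi(p)<1/A<1$. On this path $\sum_{j<b}\ell_j^n<r^n/A$. Its hops with $j<b$ and $\ell_j>\delta$ therefore have total length at most $\delta^{1-n}r^n/A=r/2$.

Let $a_j$ be the distance from $i_0$ to $i_j$. Every number in $[0,r]$ lies between $a_j$ and $a_{j+1}$ for some $j<b$. The long hops account for measure at most $r/2$. So a subset of $[0,r]$ of measure at least $r/2$ lies within $\delta$ of $\{a_j:j<b\}$. The nodes in one disc of radius $\delta$ account for measure at most $4\delta$ of this subset. At least $r/(8\delta)=M/8$ discs are needed.

**Step 2: Arbitrary batteries.**

Order $V$ by farthest-first traversal [9], in which each node is one farthest from those already chosen. Let $\omega_i$ be the distance from $i$ to its predecessors, with $\omega_i=\infty$ for the first node. For any $a>0$, the nodes with $\omega_i>a$ are pairwise more than $a$ apart, and the discs of radius $a$ around them cover $V$.

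By Step 1, at least $M/8$ nodes with $\omega_i>\delta$ lie within $3r$ of the center of $h$. By an area count, at most 49 of them have $\omega_i>r$. Since $M\ge800$, at least $M/16$ of them satisfy $r/M<\omega_i\le r$. A given node is counted in this way at $O(\log M)$ levels, and by $O(1)$ cells at each level. This proves the first bound.

**Step 3: Equal batteries.**

Let every node have energy $e_0$. Weakness implies $\kappa(h)<N$, so $e_0/r^n<N$. It also implies $2^nNe_0/r^n\ge2^n\Phi(h)>N^{-3}$. Only $O(\log N)$ levels meet both conditions.

By Step 1, $h$ has at least $M/8$ members. Hence $\kappa(h)\ge Me_0/(8r^n)$, and

$$\Phi(h)>2^{-n}A\kappa(h)=\Omega(M^ne_0/r^n).$$

On the other hand, a level has at most $N$ cells, and only $O(a^2)$ of them lie within distance $ar$ of a given point, for $a\ge1$. Since $n\ge2$,

$$\sum_{h'\text{ of level }r}\Phi(h')\le\frac{e_0}{r^n}\,N\sum_{j=1}^NO(j^{-n/2})=O\Big(\frac{e_0N\log N}{r^n}\Big).$$

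So each of the $O(\log N)$ levels has $O(N\log N/M^n)$ remote weak cells. ■

### C. Construction of the Plan

It remains to decide which terminal receives the data of each source, and where the data go from there. We use the prices of a proportionally fair flow [8].

Among the flows in $\mathcal G$ that start at terminals and have load at most 1, let $f^*$ maximize $\sum_t\log u_t$, where $u_t$ is the volume starting at $t$. We use simple paths. The feasible set is compact, because no terminal is an exit cell, and it contains a point with all $u_t>0$.

Write each constraint as "relative use at most 1", and let $y_e,y_i\ge0$ be the Lagrange multipliers. Give edge $e$ the price $y_e/\kappa_e$, link $(i,k)$ the price $y_i\ell_{ik}^n/e_i$, and exit arcs the price 0. Let $\pi(h)$ be the least price of a path from $h$ to a sink. If $\tau=0$, take $f^*$, $y$, and $\pi$ to be zero.

The optimality conditions say that $f^*$ uses only least-price paths, that $\pi(t)=1/u_t$, and that every constraint with a positive multiplier is tight. The multipliers therefore sum to $\sum_tu_t\pi(t)=\tau$. We obtain three facts.

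- **(P1)** The function $\pi$ does not increase along any path of $f^*$.
- **(P2)** If $\pi$ differs at the two ends of an edge $e$, then $y_e>0$, so $f^*$ sends exactly $\kappa_e$ across $e$.
- **(P3)** Every admissible demand, placed at the cells, satisfies $\sum_hg_h\pi(h)\le\tau$.

By (P2), wherever the price changes, $f^*$ supplies paths on which data can be carried away. The algorithm uses this to keep data away from terminals that are much more expensive than their source.

*Algorithm 1:* **(Flow Routing with Unknown Rates)**

1) Put $C=1+\sqrt\tau$. Divide the cells into *bands*. Band 0 has $\pi\le1/N$, and band $j\ge1$ has $2^{j-1}/N<\pi\le2^j/N$.

2) For each band $j$ that contains a source, form an undirected graph $\mathcal H_j$ on its cells and one new vertex $z$. Give each edge $e$ of $\mathcal H$ inside the band capacity $A\kappa_e$. Add the following edges to $z$.

   a) From each exit cell, an edge of capacity $N$.

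   b) For each edge $e$ of $\mathcal H$ with exactly one end $h$ in the band, an edge from $h$ of capacity $A\kappa_e$.

   c) From each terminal $t$ such that $j=0$ or $\lambda(t)\le Cu_t$, an edge of capacity $Cu_t$.

   d) From each other terminal, an edge of capacity $N$.

3) Route each source in band $j$ toward $z$ on the paths given by Räcke's Theorem for the component of $z$ in $\mathcal H_j$. Replace the last edge of the path according to its type.

   a) Take an exit arc to a sink.

   b) Choose a path $p$ of $f^*$ through $e$ with probability $f^*_p/\kappa_e$. Follow it from $h$ onward.

   c) Choose a path $p$ of $f^*$ starting at $t$ with probability $f^*_p/u_t$. Follow it.

   d) Take exit arcs to the nodes in $t$ and follow a fixed flow that attains $\lambda(t)$, normalized to unit volume.

*Lemma 5:* Algorithm 1 defines a plan in $\mathcal G$ whose load on every admissible demand is $O(A\log^2N+\sqrt\tau\log N)$.

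*Proof:* Volume $1/4$ at a single source is admissible. By (P3), every source cell has $\pi\le4\tau=O(N^3)$. So the number $L$ of bands that contain sources is $O(\log N)$.

Fix an admissible demand. Its part in band $j$ can be routed to $z$ within the capacities of $\mathcal H_j$. To see this, follow each path of Lemma 3 until it ends or is about to leave the band, and then take the corresponding edge to $z$. Edges of type (c) have enough capacity, because either $Cu_t\ge\lambda(t)$, or $j=0$ and $u_t=1/\pi(t)\ge N$.

In particular, each source cell is connected to $z$. Together with (P2), this shows that Step 3 is well defined. By Räcke's Theorem, Step 3 uses each edge of $\mathcal H_j$ to at most $\Lambda=O(\log N)$ times its capacity. The portions of the routes inside the bands thus have load at most $\Lambda A$. Continuations of type (a) are free.

Consider a path $p$ of $f^*$. Continuations of type (c) put volume at most $\Lambda Cf^*_p$ on it. Each edge of type (b) puts at most $\Lambda Af^*_p$ on it. By (P1), $p$ enters each band at most once and leaves it at most once, so at most $2L$ edges of type (b) use $p$. As $f^*$ has load at most 1, types (b) and (c) together have load at most $\Lambda(C+2LA)$.

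Finally, suppose that a unit of data from source cell $h$ uses type (d) at terminal $t$. Then $h$ and $t$ lie in the same band $j\ge1$, and the added load is at most

$$\frac1{\lambda(t)}<\frac1{Cu_t}=\frac{\pi(t)}C\le\frac{2\pi(h)}C.$$

By (P3), all such data together add load at most $2\tau/C\le2\sqrt\tau$. Summing the contributions proves the lemma. ■

*Theorem 1:* Let $\gamma$ be as in (1). Every network has a plan, chosen without any rate information, with $R(w)=O(N^\gamma\log^4N)$.

*Proof:* For arbitrary batteries, take $M=\max\{800,N^{1/(2n-1)}\}$. For equal batteries and $n\ge2$, take $M=\max\{800,N^{1/(3n-2)}\}$. In both cases $A=O(N^\gamma)$, and Lemma 4 gives $\sqrt\tau=O(N^\gamma\log N)$. Lemma 5 then gives load $O(N^\gamma\log^2N)$ in $\mathcal G$. Lemmas 2 and 1 each add a factor of $O(\log N)$. ■

## IV. Lower Bounds with and without Estimated Rates

### A. Construction

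We build a network in which each source has a small private route and all sources share one large route. One-way gaps prevent a source from borrowing the private routes of the others.

Let $M\ge10$ be an integer. Put $F=M^{n-1}$ and $z_0=F^{-1/n}$, and let $m=2^J$ satisfy $F^2\le m<2F^2$.

We describe the network with link cost $d^n$. Afterwards, multiply all lengths by a large number and all energies by its $n$th power, so that every link in the two flows below has length at least 1. Their loads are then unchanged under the cost $\ell^n$, and every other link still costs at least $d^n$.

Draw a complete binary tree with vertices

$$\big((a+\tfrac12)2^j,\ 2^j\big),\qquad 0\le j\le J,\quad 0\le a<2^{J-j}.$$

The *base* of such a vertex is the interval $[a2^j,(a+1)2^j]$. Its parent is the vertex of height $2^{j+1}$ whose base contains this interval. The segment to the parent has length $\frac{\sqrt5}{2}2^j$. Put $B=(4m,0)$. There are four kinds of nodes.

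- **Gates.** Each vertex other than the root holds a gate of nominal energy 1. The $m$ leaves are the sources.
- **Wires.** The segment from a vertex $v$ to its parent holds nodes at distances $z_0<z_1<\cdots$ from $v$, and the sequence ends at the parent. We require $z_{i+1}-z_i\le z_i/M$. The node at $z_i$ has nominal energy $F(z_{i+1}-z_i)^n$.
- **Trunk.** The segment from the root to $B$ is divided into $q$ equal hops. Each hop starts at a node, whose nominal energy is $F$ times the $n$th power of the hop length. The root is the first trunk node.
- **Ground.** The horizontal axis holds a node below each leaf, and possibly others. They have enough energy to relay volume $m$ along the axis to $B$.

Each gate, wire node, and trunk node has between 1 and $2^n$ times its nominal energy.

Two kinds of demands have $\mathrm{OPT}\le1$. In the *uniform demand*, every leaf has volume 1, which it can send straight down to the ground. In the *burst at $s$*, leaf $s$ has volume $F$, which it can send up the tree and along the trunk. Each gate on the way spends $Fz_0^n=1$.

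### B. Analysis

Fix a leaf $s$. Let $s=v_0,v_1,\dots,v_J$ be its path to the root, and let $v_j'$ be the sibling of $v_j$. Let $X_s$ consist of the trunk and, for all $j<J$, the gate $v_j$ and the wires leading up from $v_j$ and $v_j'$.

Let $O_s$ consist of $B$ and all remaining nodes. Each point of $O_s$ lies on the axis or in the subtree rooted at some $v_i'$. That subtree lies over the base of $v_i'$, at heights at most $2^i$.

*Lemma 6:* The distance to $O_s$ is at least:

a) $1/2$, from a gate in $X_s$;

b) $z/3$, from a wire node in $X_s$ at distance $z$ from the lower end of its segment;

c) $y/4$, from a trunk node at height $y$.

*Proof:* a) The gate $v_j$ is at least $1/2$ higher than the axis and the subtrees with $i<j$. For $i\ge j$, the bases of $v_i'$ and $v_j$ have disjoint interiors, so the horizontal distance is at least $2^j/2$.

b) Let the segment start at height $2^j$. The node is at least $2z/\sqrt5$ higher than the axis and the subtrees with $i\le j$. It lies over the middle half of the base of $v_{j+1}$. So its horizontal distance from the subtrees with $i>j$ is at least $2^j/2\ge z/\sqrt5$.

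c) The axis is at distance $y$. The subtrees lie in $[0,m]\times[0,m/2]$. If $y\ge3m/4$, their vertical distance is at least $m/4$. Otherwise their horizontal distance is at least $3m/8$. ■

*Lemma 7:* Every plan has load $\Omega(F/\log^2M)$ on the uniform demand or on one of the bursts.

*Proof:* Suppose that the plan has load at most $Y$ on all these demands. Every path from $s$ must leave $X_s$. Let $p_s$ be the probability that the first link leaving $X_s$ starts at a trunk node. With load at most $Y$, a node $i$ can send volume at most $Ye_i/D^n$ over links of length at least $D$.

Consider the burst at $s$. By Lemma 6, the $J$ gates in $X_s$ can send volume $O(YJ)$ to $O_s$. One wire in $X_s$ can send at most

$$O(Y)\sum_iF\Big(\frac{z_{i+1}-z_i}{z_i}\Big)^n\le O(Y)\,FM^{1-n}\sum_i\frac{z_{i+1}-z_i}{z_i}=O(Y\log M).$$

Here we used $FM^{1-n}=1$ and $(z_{i+1}-z_i)/z_i\le2\ln(z_{i+1}/z_i)$. There are $2J=O(\log M)$ wires in $X_s$, so

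$$F(1-p_s)=O(Y\log^2M).\tag{4}$$

Now consider the uniform demand. The $i$th trunk node from $B$ has height $im/q$ and energy at most $2^nF(4m/q)^n$. By Lemma 6(c), whatever the leaf $s$, a link from this node to $O_s$ has length at least $im/(4q)$. Summing over the trunk gives

$$\sum_sp_s\le O(YF)\sum_{i\ge1}i^{-n}=O(YF).\tag{5}$$

If some $p_s\le1/2$, then (4) gives $Y=\Omega(F/\log^2M)$. Otherwise (5) gives $Y=\Omega(m/F)=\Omega(F)$. ■

We can now determine the worst-case ratio.

*Theorem 2:* Let $1\le K\le\infty$, and let $\gamma$ be as in (1). For arbitrary batteries with $n>1$, and for equal batteries with $n\ge2$,

$$\Omega\Big(\frac{\min\{K,N^\gamma\}}{\log^3N}\Big)\ \le\ R(N,K)\ \le\ \min\big\{K,\ O(N^\gamma\log^4N)\big\}.$$

*Proof:* The plan $w$ of [1] is optimal for $\hat g$. For $\hat g\le g\le K\hat g$, it satisfies

$$\mathrm{load}(w,g)\le K\,\mathrm{OPT}(\hat g)\le K\,\mathrm{OPT}(g).$$

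Together with Theorem 1, this gives the upper bound. For the lower bound, we first count the nodes in the construction.

*Case (i): Arbitrary batteries.* Take $z_{i+1}=(1+1/M)z_i$, shortening the last hop of each wire as needed. Use $q=1$ and one ground node per leaf. Each wire has $O(M\log M)$ nodes, so the total is

$$O(mM\log M)=O(M^{2n-1}\log M).$$

*Case (ii): Equal batteries.* Put $\delta=z_0/M$, and give every node energy $F\delta^n=M^{-n}$. Divide each wire and the trunk into equal hops of length between $\delta/2$ and $\delta$.

Replace each gate by $\lceil M^n\rceil$ nodes at the same position, and divide its demand and its relayed traffic equally among them. Merging these nodes again, and averaging their path distributions, does not increase the load of a plan on the demands in question. So Lemma 7 still applies.

Space the ground nodes $\Theta(\delta F^{-1/n})$ apart, closely enough to carry volume $m<2F^2$. Since $1/\delta=MF^{1/n}$, the numbers of nodes are as follows:

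- $O(mM^n)$ in the gates;
- $O(mMF^{1/n}\log M)$ in the wires and the trunk;
- $O(mMF^{2/n})$ on the ground.

For $n\ge2$, each is $O(mMF)=O(M^{3n-2})$.

In either case, choose the largest $M\ge10$ for which the network has at most $N$ nodes and $F+1\le K$. If there is none, the claim follows from $R(N,K)\ge1$. Otherwise $F=\Omega(\min\{K,(N/\log N)^\gamma\})$.

Let the estimate $\hat g$ be the uniform demand. Both $\hat g$ and the sum of $\hat g$ with any one burst lie between $\hat g$ and $K\hat g$, and they have $\mathrm{OPT}\le2$. The load of a plan is monotone in the demand. Lemma 7 therefore gives ratio $\Omega(F/\log^2N)$, which proves the lower bound. ■

The lower bound also covers plans chosen at random, if we measure expected load, because the load is convex in the plan. The next corollary shows that occasional recomputation does not remove the polynomial loss.

*Corollary 1:* Let batteries be arbitrary, and put $\gamma=(n-1)/(2n-1)$. For every integer $U\ge0$, there is a network with at most $N$ nodes that has the following property. Any deterministic policy that observes all past traffic and replaces its plan at most $U$ times incurs load

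$$\Omega\big((N/(U+1))^\gamma/\log^3N\big)$$

on some traffic history whose total demand has $\mathrm{OPT}\le1$.

*Proof:* We may assume that $N/(U+1)$ exceeds a large constant, since otherwise the bound is trivial. Place $U+1$ copies of the network of Case (i) along the axis, shifted by multiples of $6m$, each with at most $N/(U+1)$ nodes. End each trunk at a ground node, put $B$ on the axis, and give all ground nodes enough energy to relay all traffic to $B$. Lemmas 6 and 7 hold in each copy, with the other copies included in $O_s$.

In the first copy, generate at a constant rate the demand that Lemma 7 supplies for the current plan. If the policy changes its plan before this demand is complete, move to the next copy and repeat. One of the $U+1$ demands is completed under a single plan. Each copy receives at most one demand, so the total has $\mathrm{OPT}\le1$. ■

### C. Numerical Values

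Table II lists the exponent for common path loss indices. The numerical example in [1] uses $n=4$.

TABLE II. THE EXPONENT $\gamma$.

| Path loss index $n$ | 2 | 3 | 4 | $n\to\infty$ |
|---|---|---|---|---|
| Arbitrary batteries | 1/3 | 2/5 | 3/7 | 1/2 |
| Equal batteries | 1/4 | 2/7 | 3/10 | 1/3 |

## V. Related Work

Chang and Tassiulas [2] formulated maximum lifetime routing as a linear program. Hou and Shi [1] extended it to variable rates through per-source weights. The closest work on unknown rates is that of Li, Harms, and Holte [3], who give polynomial-size linear programs for traffic-oblivious energy-aware routing and evaluate them experimentally. Theorem 2 determines the worst-case value of this optimization problem for planar deployments with one base-station. Our hard networks are highly structured, so the theorem is consistent with good performance on typical ones.

For general graphs, Räcke [4] proved the logarithmic bound that we use. Azar *et al.* [6] gave a square-root lower bound for directed graphs. Hajiaghayi *et al.* [5] proved an $O(\sqrt N\log N)$ upper bound for a single sink in directed and node-capacitated graphs, and extended the lower bound to directed graphs of low degree. The conflict between a shared route and private routes in Lemma 7 is in the spirit of these lower bounds. Our contribution there is to realize it with Euclidean costs and a nearly minimal number of nodes.

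Ene *et al.* [7] obtained single-source ratio $O(A\log^3N/\log\log N)$ for directed graphs in which every cut is balanced within a factor $A$. A single one-way link can destroy such balance. Lemma 5 allows $\tau$ exceptional places at an additive cost of $\tilde O(\sqrt\tau)$. Its proof uses the standard prices of proportional fairness [8]. Lemma 4 uses farthest-first traversal [9], and discarding unused distance scales is standard in the construction of hierarchical nets [10]. Busch, Magdon-Ismail, and Xi [11] gave oblivious routings of small congestion for well-behaved geometric networks with fixed links. Our bounds allow power control and every placement.

Adaptive routing is a separate line of work. Aspnes *et al.* [12] achieve logarithmic congestion ratio by consulting the current loads for every request. Li, Aslam, and Rus [13] showed that online power-aware routing has no constant competitive ratio. Corollary 1 shows that, with arbitrary batteries, a deterministic policy built from successive plans needs a nearly linear number of updates to reach a polylogarithmic ratio.

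## VI. Conclusions

We determined, up to polylogarithmic factors, the worst-case lifetime loss of fixed-weight flow routing in the plane when the rates are known within a factor $K$. It is $\min\{K,N^{(n-1)/(2n-1)}\}$ for arbitrary batteries and $n>1$, and $\min\{K,N^{(n-1)/(3n-2)}\}$ for equal batteries and $n\ge2$. Both exponents are explained by the number of nodes needed to make a wireless link one-way. We have not determined the exact logarithmic factors, the exponent for equal batteries when $1<n<2$, or whether the trade-off in Corollary 1 is tight.
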